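# Convex Extensions of Binary Proper Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiclass proper loss restricts to a binary loss on each pair of classes, and these binary losses can be prescribed freely. We ask what remains of this freedom when the multiclass loss must be convex in the predicted probabilities. Suppose each pair of the $n$ classes carries its own multiple, between $1$ and $1+\varepsilon$, of a fixed binary loss. We show that the largest $\varepsilon$ for which a convex extension always exists is $\Theta(n^{-1/2})$ for square loss, $\Theta(n^{-(\alpha-1)/2})$ for the power loss of order $\alpha\in(1,2)$, and $(\log n)^{-1/2+o(1)}$ for log loss. Kernel scores and reductions to binary problems stop at $O(1/n)$. For arbitrary smooth binary losses, the amount of square loss that must be added to obtain a convex extension is, up to absolute constants, the factorisation norm $\gamma_2$ of the matrix of misclassification costs. If log loss is added instead, an amount independent of $n$ suffices.

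**Keywords:** Proper losses, Multiclass losses, Convexity, Cost-sensitive losses, Extension problems, Factorisation norm

## 1. Introduction

The designer of a loss usually knows more about pairs of classes than about the whole simplex. Some pairs are expensive to confuse and others are cheap. It is therefore attractive to choose a binary loss for each edge of the simplex and then fill in the interior. Williamson, Vernet and Reid (2016, §8.2) show that this can always be done with a proper loss.

Their construction does not preserve convexity, the other design criterion that they study. With three classes and log loss on every edge it gives
$$\ell_1(q)=\log(1+q_2/q_1)+\log(1+q_3/q_1),$$
which is strictly concave on the segments where $q_1$ is constant. A link can restore convexity in other coordinates. Convexity in $q$ itself, however, is what makes fitting the weights of a mixture a convex problem. It also guarantees that an average of forecasts does no worse than their average loss.

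This suggests a question: *which binary losses on the edges are the restrictions of one convex proper loss?* The answer depends on the number of classes and, very strongly, on how the binary losses treat confident mistakes. We show that square loss tolerates only polynomially small differences between the pairs, whereas log loss tolerates differences of order $1/\sqrt{\log n}$. The obstruction for square loss is a factorisation through Hilbert space. The obstruction for log loss is shattering.

### 1.1 Previous Work

Reid and Williamson (2010) characterised convex binary proper losses. Bauschke and Borwein (2001) and Williamson et al. (2016, §6.4) give differential criteria in higher dimensions, and Painsky and Wornell (2020) compare binary and separable convex losses with log loss. These results concern a loss that is already given. The constructions of Duchi et al. (2018), Blondel et al. (2020) and Tan and Zhang (2020) obtain convex losses from general Bayes risks by changing the prediction space. We know of no earlier study of the extension problem above.

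Two standard constructions give convex proper losses with unequal pairwise multipliers $c_{xy}$. The first is the kernel score, with Bayes risk $\frac12\sum c_{xy}q_xq_y$ (Dawid, 2007; Gneiting and Raftery, 2007; Waghmare and Ziegel, 2025). The second applies one binary loss to several sets of classes and takes a weighted sum. Both force $c$ to be of negative type, meaning that $\sum c_{xy}v_xv_y\le0$ whenever $\sum v_x=0$. If $c$ equals $1+\varepsilon$ within two groups of $k$ classes and $1$ between them, this requires $\varepsilon\le1/(k-1)$. Dekster and Wilker (1987) studied the corresponding problem for Euclidean simplices.

| Binary loss | Standard constructions | All convex proper losses (present paper) |
|---|---|---|
| Square | $O(1/n)$ | $\Theta(n^{-1/2})$ |
| Power, $1<\alpha<2$ | $O(1/n)$ | $\Theta(n^{-(\alpha-1)/2})$ |
| Log | $O(1/n)$ | $(\log n)^{-1/2+o(1)}$ |

Table 1: The spread $\varepsilon$ within which all pairwise multipliers can be chosen freely.

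We borrow three ideas from other subjects. The norm $\gamma_2$ and its behaviour on Hadamard matrices are standard (Linial et al., 2007). Accumulating the curvature of a bounded convex function along a martingale goes back to Pisier (1975). Sampling sets at geometrically decreasing densities is a device of Bourgain (1985).

### 1.2 Outline

We fix notation in §2 and state the main results in §3. The obstructions are derived in §4 and the extensions are built in §5. We conclude in §6. Two longer proofs are in Appendix A.

## 2. Formal Setup

Let $n\ge3$, and let $\Delta^n$ be the probability simplex, with vertices $e_1,\dots,e_n$ and centre $\pi$. A loss $\ell\colon\Delta^n\to[0,\infty]^n$ is *proper* if $p\cdot\ell(p)\le p\cdot\ell(q)$ for all $p,q$, where $0\cdot\infty=0$. Its *Bayes risk* $L(p):=p\cdot\ell(p)$ is concave, and we require it to be finite. The loss is *convex* if every $\ell_i$ is convex. No differentiability is assumed.

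A vector is *tangent* if its coordinates sum to zero, and $\|\cdot\|$ is the Euclidean norm. The constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend at most on the exponent $\alpha$ below.

**Definition 1** *Edge data are continuous functions $f_{xy}\colon[0,1]\to\mathbb R$, for $x\ne y$, with $f_{xy}(0)=0$ and $f_{xy}(t)=f_{yx}(1-t)$. They are* extendable *if some convex proper loss has $L((1-t)e_x+te_y)=f_{xy}(t)$ for all $x,y,t$.*

A differentiable $f_{xy}$ determines the binary loss on the open edge, where
$$\ell_x=f_{xy}-tf_{xy}',\qquad \ell_y=f_{xy}+(1-t)f'_{xy}.\tag{1}$$
We call $-f''_{xy}$ the *weight* of the edge. The *cost matrix* $C$ has entries $C_{xy}:=f'_{xy}(0)$ and $C_{xx}:=0$. By (1), $C_{xy}$ is the limiting loss for predicting $x$ with certainty when the class is $y$. We write $C_x$ for the row $x$ of $C$, and similarly for other matrices.

The binary power losses have Bayes risks
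$$h_\alpha(t):=\frac{1-t^\alpha-(1-t)^\alpha}{\alpha(\alpha-1)}\quad(1<\alpha\le2),\qquad h_1(t):=-t\log t-(1-t)\log(1-t),$$
and weights $t^{\alpha-2}+(1-t)^{\alpha-2}$. Square loss is $\alpha=2$ and log loss is $\alpha=1$.

The *factorisation norm* of a matrix is
$$\gamma_2(M):=\min\Big\{\max_x\|a_x\|\,\max_y\|b_y\| : M_{xy}=\langle a_x,b_y\rangle\Big\},$$
where the vectors lie in any Euclidean space. It is a norm, it does not increase on passing to a submatrix, and it can be computed by semidefinite programming.

## 3. How Much the Binary Losses May Differ

Let $\varepsilon_\alpha(n)$ be the supremum of those $\varepsilon\in[0,1]$ for which $(c_{xy}h_\alpha)$ is extendable for every symmetric choice of $c_{xy}\in[1,1+\varepsilon]$.

**Proposition 2**

1. *For $1<\alpha\le2$, $\ \varepsilon_\alpha(n)\asymp n^{-(\alpha-1)/2}$.*
2. *For log loss, $\ \dfrac1{\sqrt{\log n}}\lesssim\varepsilon_1(n)\lesssim\sqrt{\dfrac{\log\log n}{\log n}}$.*

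The second result treats each family of edge data individually, and the edges may have different shapes. We measure the failure of extendability by the multiple of a standard loss that must be added to every edge:
$$\Lambda_\alpha(f):=\inf\{\lambda\ge0 : (f_{xy}+\lambda h_\alpha)\text{ is extendable}\}.$$

**Proposition 3** *Suppose each $f_{xy}$ lies in $C^3[0,1]$, with its first three derivatives bounded by $1$ in absolute value. Let $C$ be the cost matrix. Then*

1. *$1+\Lambda_2(f)\asymp1+\gamma_2(C)$;*
2. *$\Lambda_1(f)\lesssim1$.*

Thus for square loss only the slopes at the vertices matter, and a semidefinite program determines $1+\Lambda_2(f)$ within an absolute factor. For example, order the classes and take $f_{xy}(t)=t(1-t)^2/6$ for $x<y$, which penalises confident underestimates. Then $C$ is a multiple of the triangular matrix of ones, whose factorisation norm has order $\log n$ (Kwapień and Pełczyński, 1970). This asymmetry requires $\Theta(\log n)$ units of square loss, but only $O(1)$ units of log loss.

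Extendability also cannot be tested on small sets of classes.

**Corollary 4** *For $1<\alpha\le2$ there is $\kappa>0$ such that, for all large $n$, some data $(c_{xy}h_\alpha)$ are not extendable although their restriction to every set of $\lfloor\kappa n\rfloor$ classes is extendable.*

**Proof** By Proposition 2, $\varepsilon_\alpha(n)<\varepsilon_\alpha(\lfloor\kappa n\rfloor)$ when $\kappa$ is small and $n$ is large. Take non-extendable data for a spread strictly between these two numbers. ∎

## 4. Obstructions to Convex Extension

Both obstructions come from the fact that adding mass to a prediction can only reduce the curvature of the Bayes risk.

### 4.1 Technical Preliminaries

In this section we extend $L$ and $\ell$ to the nonnegative orthant, homogeneously of degrees one and zero respectively.

**Lemma 5** *The Bayes risk of a convex proper loss is continuous. For $z,b\ge0$ with $z\neq0$,*
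$$L(z+b)-L(z)=\int_0^1b\cdot\ell(z+sb)\,ds.\tag{2}$$
*This difference is convex in $z$ on each simplex $\{z\ge0:\|z\|_1=\mathrm{const}\}$.*

**Proof** A finite concave function on a polytope is lower semicontinuous (Rockafellar, 1970, Theorem 10.2). For $p_t=(1-t)p+t\pi$ with $t>0$, the vector $\ell(p_t)$ is finite. Hence
$$\limsup_{p'\to p}L(p')\le p\cdot\ell(p_t)\le(1-t)L(p)+t\,p\cdot\ell(\pi),$$
and letting $t\to0$ gives upper semicontinuity.

The concave function $s\mapsto L(z+sb)$ has supergradient $b\cdot\ell(z+sb)$ at $s>0$, which gives (2). When $\|z\|_1$ is fixed, the normalisation of $z+sb$ is affine in $z$, so the integrand is convex. ∎

**Lemma 6** *The Bayes risk $L$ of a convex proper loss is the uniform limit, as $\rho\to0$, of Bayes risks $L^\rho$ of convex proper losses that are smooth on the closed simplex. If $L$ is twice differentiable along an open edge, the weight of $L^\rho$ on that edge is at most the weight of $L$.*

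**Proof** Let $R$ be a random point with a smooth density compactly supported in the interior of $\Delta^n$. Put $q^\rho=(1-\rho)q+\rho R$ and $L^\rho(q)=\mathbb EL(q^\rho)$. This function is smooth and concave, and it converges uniformly to $L$. Since $\ell$ is the gradient of $L$ almost everywhere, the associated partial losses are
$$L^\rho(q)+DL^\rho(q)[e_i-q]=\mathbb E\big[((1-\rho)e_i+\rho R)\cdot\ell(q^\rho)\big],$$
which are convex. By Lemma 5, $L^\rho-(1-\rho)L$ is convex, which proves the claim about weights. ∎

For a smooth convex proper loss let $H_z:=-D^2L(z)$, a positive semidefinite form, and abbreviate $H_z(v,v)$ to $H_z(v)$. Homogeneity gives
$$H_{sz}=H_z/s,\qquad H_z(z,\cdot)=0,\qquad D\ell_x(z)[v]=-H_z(e_x,v).\tag{3}$$
With Lemma 5 we obtain, for tangent $v$ and $s>0$,
$$z'\ge sz\quad\Longrightarrow\quad H_{z'}(v)\le H_z(v)/s.\tag{4}$$

### 4.2 Square and Power Losses

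The Hessian at a single point supplies a Hilbert space through which the whole cost matrix factors.

**Proposition 7** *Let $1<\alpha\le2$. If extendable edge data have weights at most $W\cdot(-h_\alpha'')$, then $\gamma_2(C)\lesssim Wn^{1-\alpha/2}$.*

**Proof** Scale so that $W=1$. First consider a smooth convex proper loss whose edge weights obey this bound, and put $q=(e_1+\pi)/2$. For $y\ne1$ we have $q\ge(e_1+e_y/n)/2$. So (4) and the bound on the weight at $t=1/(n+1)$ give
$$H_q(e_y-e_1)\lesssim n^{2-\alpha}.\tag{5}$$

Fix a class $x$. Let $p_s=(1-s)e_x+sq$ and $\omega(s)=H_{p_s}(q-e_x)$. By (3), the convex function $g(s)=\ell_x(p_s)-\ell_x(e_x)$ has derivative $s\omega(s)\ge0$. The point $p_s$ is a convex combination of the edge points $(1-s')e_x+s'e_y$, where $s'=s(1-q_x)\le s$. Convexity of $\ell_x$ therefore gives
$$g(s)\le\int_0^s-t\,h_\alpha''(t)\,dt\lesssim s^\alpha .$$
For $s\le\frac12$ we have $g'(s)\le g(2s)/s$, so $\omega(s)\lesssim s^{\alpha-2}$. For $s\ge\frac12$ we have $p_s\ge2(1-s)p_{1/2}$, so $\omega(s)\lesssim1/(1-s)$ by (4).

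Since $p_s\ge sq$, the Cauchy–Schwarz inequality and (4) give, for tangent $v$,
$$|(\ell(e_x)-\ell(q))\cdot v|\le\sqrt{H_q(v)}\int_0^1\sqrt{\omega(s)/s}\,ds\lesssim\sqrt{H_q(v)}.$$
The integral converges because $\alpha>1$. Each functional $\ell(e_x)-\ell(e_1)$ thus has norm $O(1)$ for the semi-inner product $H_q$ on tangent vectors. By (5), the matrix with entries
$$(\ell(e_x)-\ell(e_1))\cdot(e_y-e_1)=C_{xy}-C_{x1}-C_{1y}\tag{6}$$
has factorisation norm $O(n^{1-\alpha/2})$.

For a general loss, apply this to $L^\rho$. Its edge restrictions converge uniformly, and their second derivatives are dominated by the integrable function $-h''_\alpha$. Hence their slopes at the vertices converge, and the bound on (6) passes to the limit. The entries of $C$ are $O(1)$, so the two rank-one terms in (6) have norm $O(1)$. ∎

**Proof (Proposition 3, lower bound in part 1)** The data $f+\lambda h_2$ have weights at most $1+2\lambda$ and cost matrix $C+\lambda(\mathbf 1\mathbf 1^\top-I)$. The matrix in brackets has factorisation norm at most $2$. If the data are extendable, Proposition 7 gives $\gamma_2(C)\lesssim1+\lambda$. ∎

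**Proof (Proposition 2, upper bound in part 1)** Take a power of two $k\in(n/4,n/2]$ and a $k\times k$ Hadamard matrix $Z$. An optimal factorisation of $Z$ satisfies
$$k^2=\sum_{x,y} Z_{xy}\langle a_x,b_y\rangle\le k\,\|Z\|_{\rm op}\,\gamma_2(Z),$$
so $\gamma_2(Z)\ge\sqrt k$. Between two disjoint sets of $k$ classes put $c_{xy}=1+\varepsilon(1+Z_{xy})/2$, and put $c_{xy}=1$ elsewhere. The cost matrix has off-diagonal entries $c_{xy}/(\alpha-1)$. If the data are extendable, Proposition 7 gives $\varepsilon\sqrt n\lesssim n^{1-\alpha/2}$. ∎

### 4.3 Log Loss

For log loss the cost matrix is infinite, and a different obstruction takes over.

**Proposition 8** *Suppose $c_{xy}\in[1,2]$ and $(c_{xy}h_1)$ is extendable. Suppose there are $K\ge2$ classes $x_1,\dots,x_K$, and $2^K$ further classes indexed by $y\in\{\pm1\}^K$, such that $c_{x_ky}=c_0+\delta y_k$ for constants $c_0$ and $\delta>0$. Then $K\delta^2\lesssim\log K$.*

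The proof is in Appendix A.1. The upper bound in part 2 of Proposition 2 follows by taking $c_0=1+\varepsilon/2$, $\delta=\varepsilon/2$ and the largest $K$ with $K+2^K\le n$. For bounded $n$ there is nothing to prove, since $\varepsilon_1(n)\le1$.

Both obstructions are typical. A random sign matrix has operator norm $O(\sqrt n)$ with probability tending to one. With probability tending to one it also displays every sign pattern on its first $\lfloor\frac12\log_2n\rfloor$ rows. The upper bounds in Proposition 2 therefore hold for almost all choices of $c_{xy}\in\{1,1+\varepsilon\}$.

## 5. Designing Convex Extensions

We build a candidate Bayes risk near each vertex, patch these together, and absorb the resulting negative curvature in a standard loss. Throughout this section $q$ is interior, $v$ is tangent, and $u:=e_i-q$.

### 5.1 Patching

For a function $G$ that is $C^3$ in the interior of $\Delta^n$, define
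$$\ell_i^G:=G+DG[u],\qquad A_i^G:=D^2\ell_i^G[v,v]=D^3G[u,v,v]-D^2G[v,v].$$
The second formula is equation (18) of Williamson et al. (2016). Both quantities are linear in $G$.

**Lemma 9** *Suppose that $G$ is also continuous on $\Delta^n$ and zero at the vertices, and that $A_i^G\ge0$ for all $i,q,v$. Then $G$ is the Bayes risk of a convex proper loss.*

**Proof** Since $\sum_iq_iA_i^G=-D^2G[v,v]$, the function $G$ is concave. So $p\cdot\ell^G(q)\ge G(p)$, with equality at $p=q$, and taking $p=e_i$ shows $\ell_i^G\ge0$.

Extend each $\ell_i^G$ to the boundary by its lower semicontinuous convex closure. Its value at $r$ is the limit along $r_t=(1-t)r+t\pi$ (Rockafellar, 1970, Theorem 7.5). The inequality $p\cdot\ell^G(r)\ge G(p)$ persists in this limit. Equality at $p=r$ follows from $(1-t)\,r\cdot\ell^G(r_t)\le G(r_t)$. ∎

Our standard Bayes risks are
$$T_\alpha(q):=\frac{1-\sum_yq_y^\alpha}{\alpha(\alpha-1)}\quad(1<\alpha\le 2),\qquad T_1(q):=\frac12\sum_yh_1(q_y).$$
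Each $T_\alpha$ equals $h_\alpha$ on every edge. Differentiation gives
$$A_i^{T_\alpha}=(\alpha-1)\sum_yq_y^{\alpha-2}v_y^2+(2-\alpha)q_i^{\alpha-3}v_i^2\qquad(\alpha>1),\tag{7}$$
$$2A_i^{T_1}=V_i:=\frac{v_i^2}{q_i^2}+\sum_{y\ne i}\frac{v_y^2}{(1-q_y)^2}\ \ge\ \|v\|^2.\tag{8}$$

Fix a smooth $\theta\colon[0,1]\to[0,1]$ that vanishes on $[0,\frac13]$ and satisfies $\theta(t)+\theta(1-t)=1$. Suppose that each $P_x$ is defined on $\{q_x\ge\frac13\}$ and agrees there with the data $f$ on the edges through $e_x$. Then the *patch*
$$G(q):=\sum_x\theta(q_x)P_x(q)$$
agrees with $f$ on all edges. At any $q$, at most three terms contribute. Writing $\theta P$ for $\theta(q_x)P(q)$, the product rule gives
$$|A_i^{\theta P}-\theta A_i^P|\lesssim|D^2P[v,v]|+|v_x|\big(|DP[v]|+|D^2P[u,v]|\big)+v_x^2\big(|P|+|DP[u]|\big).\tag{9}$$
The left side vanishes unless $\frac13\le q_x\le\frac23$.

Call $R(q)=\sum_{y\ne x}r_y(q_y)$ a *remainder of size $M$* if $r_y(0)=r_y'(0)=0$ and $|r_y''|,|r_y'''|\le M$ on $[0,\frac23]$. Then $|DR[v]|\le M\sum_yq_y|v_y|\le M\|v\|$. Bounding the other derivatives directly in (9), we obtain
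$$|A_i^{\theta R}|\lesssim M\|v\|^2.\tag{10}$$

### 5.2 Square and Power Losses

**Proof (Proposition 2, lower bound in part 1)** Write $c_{xy}=1+\varepsilon\sigma_{xy}$ with $\sigma_{xy}\in[0,1]$. Let $G$ be the patch of $P_x=\sum_{y\ne x}\sigma_{xy}h_\alpha(q_y)$, and put $A=A_i^{T_\alpha}$.

On $(0,\frac23]$ we have $|h_\alpha'|\lesssim1$, $|h''_\alpha|\lesssim t^{\alpha-2}$ and $|h'''_\alpha|\lesssim(2-\alpha)t^{\alpha-3}$. Also $|u_i|\le1$, and $|u_y|=q_y$ for $y\ne i$. Comparing with (7),
$$|P_x|+|DP_x[u]|\lesssim1,\qquad|D^2P_x[v,v]|+|D^3P_x[u,v,v]|\lesssim A,$$
$$|DP_x[v]|+|D^2P_x[u,v]|\lesssim\|v\|_1+q_i^{\alpha-2}|v_i|\lesssim\|v\|_1+\sqrt A.$$
Moreover $v_x^2\lesssim A$, and
$$\|v\|_1^2\le\sum_yq_y^{2-\alpha}\sum_yq_y^{\alpha-2}v_y^2\lesssim n^{\alpha-1}A.$$
Hence (9) gives $|A_i^G|\lesssim n^{(\alpha-1)/2}A$. Lemma 9 applies to $T_\alpha+\varepsilon G$ whenever $\varepsilon n^{(\alpha-1)/2}$ is below a suitable constant. ∎

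The gain here comes from the form of (9). The large quantity $DP_x[v]$ occurs only to the first power, multiplied by a single coordinate of $v$. The next proof uses the same fact.

**Proof (Proposition 3, upper bound in part 1)** Let $\gamma=\gamma_2(C)$. Write $C_{xy}=\langle a_x,b_y\rangle$ with $\|a_x\|\le\gamma$ and $\|b_y\|=1$, adding a coordinate if necessary. Put $Bv=\sum_yv_yb_y$.

The function $1-\|Bq\|^2$ has $A_i=2\|Bv\|^2$. Its edge data are $d_{xy}h_2$, where $d_{xy}=2-2\langle b_x,b_y\rangle$. Let $G$ be the patch of
$$P_x=\sum_{y\ne x}(f_{xy}-\gamma d_{xy}h_2)(q_y).$$
This $P_x$ is the sum of a remainder of size $O(1+\gamma)$ and a linear function with coefficients $O(1+\gamma)$. The derivative of the linear function along $v$ is $\langle a_x+2\gamma b_x,Bv\rangle$.

The function $G+\gamma(1-\|Bq\|^2)+\lambda T_2$ has edge data $f+\lambda h_2$. By (9) and (10), its $A_i$ is at least
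$$(\lambda-O(1+\gamma))\|v\|^2-O(\gamma)\|v\|\,\|Bv\|+2\gamma\|Bv\|^2 .$$
This is nonnegative for some $\lambda=O(1+\gamma)$, and Lemma 9 applies. ∎

### 5.3 Log Loss

Near $e_x$ we use the coordinates $z=(q_y)_{y\ne x}$ and write $m=1-q_x$. In these coordinates
$$\ell_x^P=P-z\cdot\nabla P,\qquad\ell_y^P=\ell_x^P+\partial_yP\quad(y\ne x).\tag{11}$$
For $i\neq x$, (8) supplies curvature $v_x^2/m^2$. This lets us use functions that are singular at the vertex.

**Proof (Proposition 3, part 2)** Fix $x$. Put $w_y=1-C_{xy}\in[0,2]$, and let $\langle\cdot,\cdot\rangle_w$ be the semi-inner product with these weights. The function
$$Q=m-\|z\|_w^2/m$$
equals $C_{xy}t$ on the edge from $e_x$ to $e_y$. Let $P_x$ be $Q$ plus the remainder with $r_y(t)=f_{xy}(t)-C_{xy}t$.

Write $p=z/m$. By (11), $\ell_x^Q=0$ and $\ell_y^Q=1-w_y+\|p-e_y\|_w^2$. With dots denoting derivatives along $v$, we have $\ddot p=2(v_x/m)\dot p$. Therefore
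$$A_y^Q=2\|\dot p\|_w^2+4\frac{v_x}m\langle p-e_y,\dot p\rangle_w\ \ge\ -2\|p-e_y\|_w^2\frac{v_x^2}{m^2}\ \ge\ -8V_y .$$
For $m\in[\frac13,\frac23]$, the function $Q$ is a smooth function of $q_x$ and $\|z\|_w^2$, with first and second derivatives bounded in Euclidean norm. So the right side of (9) is $O(\|v\|^2)$. Together with (10), this shows that the patch satisfies $A_i^G\ge-O(V_i)$. Lemma 9 applies to $G+\lambda T_1$ for an absolute constant $\lambda$. ∎

Unequal multiples of $h_1$ need curvature in the norm $\|\cdot\|_1$. The next lemma provides it without altering any edge. Its proof is in Appendix A.2.

**Lemma 10** *There are an absolute constant $\kappa>0$ and a continuous function $\Psi$ on $\Delta^n$, smooth in the interior and zero on every edge, such that*
$$A_i^\Psi\ge\kappa X_i^2-O(\log n)V_i .$$
*Here, with $x$ a most probable class under $q$ and $m=1-q_x$, we set $X_i=0$ if $i=x$ and $m<\frac14$, and $X_i=\|v\|_1/m$ otherwise.*

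**Proof (Proposition 2, lower bound in part 2)** Let $\sigma_{xy}\in[0,1]$ be symmetric. Write $h_1(t)=t-t\log t+r(t)$, where $r$ is smooth on $[0,\frac23]$ and $r(0)=r'(0)=0$. For each $x$ put $s=\sum_{y\ne x}\sigma_{xy}q_y\in[0,m]$ and
$$Q=s-s\log m,\qquad P_x=Q+\sum_{y\ne x}\sigma_{xy}r(q_y).$$
The patch $G$ has edge data $\sigma_{xy}h_1$.

By (11), $\ell_x^Q=s$ and $\ell_y^Q=s+\sigma_{xy}(1-\log m)-s/m$. Thus $A_x^Q=0$, and $|A_y^Q|\lesssim|v_x|\|v\|_1/m^2$ for $y\ne x$. For $m\in[\frac13,\frac23]$, the right side of (9) for $Q$ is $O(|v_x|\|v\|_1)$. We claim that
$$|A_i^G|\lesssim V_i+X_i\sqrt{V_i}.$$
If all coordinates of $q$ are at most $\frac34$, then the estimates above and (10) give $|A_i^G|\lesssim\|v\|^2+\|v\|\|v\|_1$, which suffices. Otherwise only the most probable class $x$ contributes, and $\theta(q_x)=1$ near $q$. The claim then follows from $A_x^Q=0$ when $i=x$, and from $|v_x|/m\le\sqrt{V_i}$ when $i\ne x$.

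The function $G+\Psi/\sqrt{\log n}+\lambda T_1$ has edge data $(\lambda+\sigma_{xy})h_1$. Its $A_i$ is at least
$$\frac{\kappa X_i^2}{\sqrt{\log n}}-O(1)\,X_i\sqrt{V_i}+\Big(\frac\lambda2-O(\sqrt{\log n})\Big)V_i .$$
This is nonnegative for some $\lambda=O(\sqrt{\log n})$ independent of $\sigma$. Apply Lemma 9 and divide by $\lambda$. ∎

## 6. Conclusions

Properness allows the binary restrictions of a multiclass loss to be chosen independently. Convexity couples them, and we have measured that coupling.

- For power losses of order $\alpha\in(1,2]$, the admissible spread of pairwise multipliers has order $n^{-(\alpha-1)/2}$. For log loss it is $(\log n)^{-1/2+o(1)}$ (Proposition 2).
- For smooth edge data, the amount of square loss needed is governed by the factorisation norm of the cost matrix, while a bounded amount of log loss always suffices (Proposition 3).
- Extendability can fail even when it holds on every set containing a fixed fraction of the classes (Corollary 4).

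Two questions remain. Our bounds for log loss differ by a factor $\sqrt{\log\log n}$, and we do not know the exact order. We also do not know what replaces $\gamma_2$ in a characterisation for individual cost matrices when $1<\alpha<2$.

## Appendix A. Deferred Proofs

### A.1 Proof of Proposition 8

In this proof $x$ is one of $x_1,\dots,x_K$, and $z$ is a distribution on the classes $\{\pm1\}^K$.

*Step 1: the loss near a vertex reveals a row of $c$.* Put $p_t=(1-t)e_x+tz$. Convexity and (1) give $\ell_x(p_t)\le-(c_x\cdot z)\log(1-t)$. Since $\ell_x(e_x)=0$, the ratio $\ell_x(p_t)/t$ decreases to a limit $\tau$ as $t\downarrow0$. By (2), $L(z+se_x)=(\tau+o(1))\log s$ as $s\to\infty$. On the other hand, concavity gives
$$L(z+se_x)\ge\sum_yz_yL(e_y+se_x)\ge(c_x\cdot z)\log(1+s).$$
So $\tau\ge c_x\cdot z$. Combining the two bounds, uniformly in $z$ and $s\ge1$,
$$(s+1)\,\ell_x(z+se_x)=c_x\cdot z+O(1/s).\tag{12}$$

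Fix $S=\beta_0/\delta^2$, where $\beta_0\ge2$ is a large absolute constant. The derivative at $S$ of the concave function $s\mapsto L^\rho(z+se_x)$ lies between its increments over $[S,S+1]$ and $[S-1,S]$. These increments converge uniformly in $z$ to those of $L$. By (2) and (12), the latter equal $c_x\cdot z/(S+1)+O(S^{-2})$. Hence for small $\rho$ the smoothed loss also satisfies (12) at $s=S$. From now on $L$ and $\ell$ denote this smooth loss, whose edge weights are at most $-2h_1''$.

*Step 2: a bound on the Hessian.* By Lemma 5, the gap
$$J_t(p,r)=L((1-t)p+tr)-(1-t)L(p)-tL(r)$$
is convex in each of $p,r\in\Delta^n$. It is therefore largest at a pair of vertices, so
$$0\le J_t(p,r)\le2h_1(t).\tag{13}$$

We deduce that, for any vector $a$ and any nonzero $w\ge0$,
$$|a_y|\le w_y\ \text{ for all }y\quad\Longrightarrow\quad H_w(a)\lesssim\|a\|_1.\tag{14}$$
By homogeneity and by splitting $a$ into positive and negative parts, assume $w\in\Delta^n$ and $0\le a\le w$. The cases $a=0$ and $a=w$ are trivial. Otherwise write $a=tr$ and $w=(1-t)p+tr$, with $t=\|a\|_1$.

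Every $p'$ on the segment $[p,r]$ satisfies $w\ge t(1-t)p'$. By (4), $H_{p'}(r-p)\ge t(1-t)H_w(r-p)$, and so $J_{1/2}(p,r)\ge t(1-t)H_w(r-p)/8$. Since $a-tw=t(1-t)(r-p)$, (3) gives
$$H_w(a)=t^2(1-t)^2H_w(r-p)\le8t\,J_{1/2}(p,r).$$
Now (14) follows from (13).

*Step 3: one convex function controls all the rows.* Let
$$b=S\sum_ke_{x_k},\qquad N(z)=L(z+b)-L(z)-L(b).$$
By (13) with $t=1/(1+KS)$, we have $0\le N\lesssim\log(KS)$.

Let $v$ be tangent, with $|v_y|\le z_y$ for all $y$. The error in (12) at $s=S$ is convex in $z$, and is $O(1/S)$ at $z$ and at $z\pm v$. Its derivative along $v$ is therefore $O(1/S)$. Since $z-e_x=(z+Se_x)-(S+1)e_x$, (3) yields
$$H_{z+Se_x}(z-e_x,v)=c_x\cdot v+O(1/S).$$

By (4), the form $\Gamma=H_{z+Se_x}-H_{z+b}$ is positive semidefinite on tangent vectors, and
$$\Gamma(v,v)\le H_z(v)-H_{z+b}(v)=D^2N(z)[v,v].$$
By (14), $\Gamma(z-e_x,z-e_x)\lesssim1$. Applying (14) to $Se_x$ and to $v$ also gives $|H_{z+b}(e_x,v)|\lesssim S^{-1/2}$. The Cauchy–Schwarz inequality for $\Gamma(z-e_x,v)$ now gives
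$$|c_x\cdot v-H_{z+b}(z,v)|\lesssim\sqrt{D^2N(z)[v,v]}+S^{-1/2}.$$
The term $H_{z+b}(z,v)$ does not depend on $x$. Hence, for all $j,k$,
$$\big((c_{x_k}-c_{x_j})\cdot v\big)^2\lesssim D^2N(z)[v,v]+1/S.\tag{15}$$

*Step 4: accumulating the curvature.* For $\eta\in[-\frac12,\frac12]^K$ let $z^\eta_y=\prod_k(1+\eta_ky_k)/2$, which is affine in each $\eta_k$. The vector $v=\frac12\,\partial z^\eta/\partial\eta_k$ is tangent and satisfies $|v_y|\le z^\eta_y$. For $j\ne k$ it has $(c_{x_k}-c_{x_j})\cdot v=\delta/2$. When $\beta_0$ is large enough, (15) therefore gives
$$\partial^2N(z^\eta)/\partial\eta_k^2\gtrsim\delta^2 .$$

Start at $\eta=0$ and replace the coordinates one at a time by independent uniform choices of $\pm\frac12$. Each replacement raises $\mathbb EN(z^\eta)$ by at least a constant times $\delta^2$. Thus $K\delta^2\lesssim\log(KS)\lesssim\log(K/\delta)$. If $\delta\ge1/K$, this is the required bound. If $\delta<1/K$, the required bound is trivial. ∎

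### A.2 Proof of Lemma 10

*The construction.* Fix a smooth, concave, nondecreasing function $\mu$ on $[0,1]$ that equals $m$ on $[0,\frac18]$ and is constant on $[\frac14,1]$. Then $m/8\le\mu(m)\le m$. Evaluating at $m=1-\max_yq_y$ makes $\mu$ a smooth function on $\Delta^n$. Its partial losses $\mu_i:=\ell_i^\mu$ are
$$\mu_x=\mu-m\mu'\ge0,\qquad\mu_i=\mu+(1-m)\mu'\ge\mu(1)\ge\tfrac18\quad(i\ne x).$$
In particular $\mu_i\ge\frac18$ whenever $X_i\ne0$. As a function of $m$, each $\mu_i$ is smooth, nonnegative and locally constant outside $[\frac18,\frac14]$. Taylor's formula therefore gives $(\mu_i')^2\le2\mu_i\sup|\mu_i''|$ (Glaeser, 1963).

Let $\beta$ range over $2,4,\dots,2^{\lceil\log_2n\rceil}$. For each $\beta$, let $\xi$ have independent coordinates, equal to $\beta$ with probability $1/\beta$ and to $0$ otherwise. Define
$$a=\mu+\xi\cdot q,\qquad\Psi_\beta=\log\beta-\mathbb E[a\log a].$$

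*The curvature of $\Psi_\beta$.* The $i$th partial loss of $-a\log a$ is $a-a_i-a_i\log a$, where $a_i=\mu_i+\xi_i$. Let dots denote derivatives along $v$, and put $W=\dot a/a$. The second derivative of this partial loss is
$$a_iW^2-2\dot\mu_iW-\ddot\mu_i(1+\log a)+\ddot\mu\,(1-a_i/a).$$
Since $\dot\mu_i^2\lesssim\mu_iv_x^2$, the first two terms total at least $\mu_iW^2/2-O(v_x^2)$. The other terms vanish unless $m\in[\frac18,\frac14]$. In that range $a\ge\frac18$, while $\mathbb Ea$ and $\mathbb Ea_i$ are $O(1)$. Thus
$$A_i^{\Psi_\beta}\ge\tfrac12\mu_i\,\mathbb EW^2-O(v_x^2).\tag{16}$$

*A lower bound on $\mathbb EW^2$.* Let $\mathbb E_0$ denote expectation conditional on $\xi_x=0$, so that $\mathbb E_0W^2\le2\mathbb EW^2$. Let $Y_\beta=\{y\ne x:\beta q_y\le2m\}$. For $y\in Y_\beta$, use the superscripts $+$ and $-$ for the values obtained by setting $\xi_y=\beta$ and $\xi_y=0$. Then
$$W^+-W^-=\beta(v_y-q_yW^-)/a^+,\qquad a^+\ge m/8,\qquad\mathbb E_0a^+\le4m .$$
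Jensen's inequality gives $\mathbb E_0(1/a^+)\ge1/(4m)$. Also $\mathbb E_0(W^-)^2\le2\mathbb E_0W^2$. Writing $D_y=\mathbb E_0(W^+-W^-)$, we obtain
$$\frac{\beta|v_y|}{4m}\le|D_y|+\frac{8\beta q_y}m\sqrt{2\mathbb E_0W^2}.\tag{17}$$

The variables $(\xi_y-1)/\sqrt{\beta-1}$ are orthonormal under $\mathbb E_0$, and the coefficient of $W$ on each is $D_y\sqrt{\beta-1}/\beta$. Bessel's inequality gives $\sum_{y\in Y_\beta} D_y^2/\beta\le2\mathbb E_0W^2$. Moreover $\sum_{y\in Y_\beta}\beta q_y^2/m^2\le2$. Squaring (17), dividing by $\beta$ and summing therefore gives
$$\frac1{m^2}\sum_{y\in Y_\beta}\beta v_y^2\lesssim\mathbb EW^2 .$$

Every $y\ne x$ lies in $Y_2$. Let $\beta_y$ be the largest $\beta$ with $y\in Y_\beta$. Either $\beta_y\ge n$ or $\beta_yq_y>m$, so $\sum_{y\ne x}1/\beta_y\le2$. Since $v$ is tangent,
$$\|v\|_1^2\le4\Big(\sum_{y\ne x}|v_y|\Big)^2\le8\sum_{y\ne x}\beta_yv_y^2 .$$
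Summing (16) over $\beta$ now yields, for an absolute constant $\kappa>0$,
$$\sum_\beta A_i^{\Psi_\beta}\ge\kappa X_i^2-O(\log n)\,v_x^2.\tag{18}$$

*Removing the edge values.* By symmetry, $\Psi_\beta$ restricts to the same function $g_\beta$ on every edge. This function is symmetric about $\frac12$ and smooth on $(0,1)$. Since $\mathbb E[\xi\cdot q]=1$,
$$-g_\beta(t)=\mathbb E\big[a\log a-(\xi\cdot q)\log\beta\big],\qquad q=(1-t)e_x+te_y .$$
In particular $g_\beta(0)=0$. For $t\le\frac12$ write $\mu(t)=t\nu(t)$, where $\nu$ is smooth, lies in $[\frac18,1]$ and equals $1$ near $0$. The integrand takes one of three forms.

1. If $\xi_x=\xi_y=0$, it is $\nu t\log t+t\nu\log\nu$.
2. If $\xi_x=0$ and $\xi_y=\beta$, it is $(\nu+\beta)t\log t+t\nu\log(\nu+\beta)+t\beta\log(1+\nu/\beta)$.
3. If $\xi_x=\beta$, it is $\beta\bar a\log\bar a+\mu\log\beta$, where $\bar a=1-t+(t\xi_y+\mu)/\beta\in[\frac12,2]$.

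Each form is a constant multiple of $t\log t$ plus a smooth function. The multiple and the $C^3$ norm of the smooth part are $O(1)$ in the first case. They are $O(\beta)$ in the other two cases, each of which has probability at most $1/\beta$. Consequently $g_\beta$ is an $O(1)$ multiple of $h_1$ plus a function with $C^3[0,1]$ norm $O(1)$.

It follows from (8) that $\Phi_\beta(q)=\frac12\sum_yg_\beta(q_y)$ satisfies $|A_i^{\Phi_\beta}|\lesssim V_i$. This function also equals $g_\beta$ on every edge. Hence $\Psi=\sum_\beta(\Psi_\beta-\Phi_\beta)$ vanishes on all edges, and (18) gives the required inequality. ∎
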